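# Feasibility and Stationarity of Limits of the Modified Evolution Partial Differential Equation with Bounded Multipliers: A Short Proof

Claude

*Autonomous unpublished manuscript*

*Abstract:* **Zhang, He and Liao state that their Modified Evolution Partial Differential Equation (MEPDE) leads any initial guess to the feasibility and optimality conditions of an Optimal Control Problem (OCP) with terminal constraints. We replace their Lyapunov argument by one integration by parts and one integration in the variation time. For any global evolution with bounded horizon, multipliers and costate, the infeasibility decays exponentially and every limit point satisfies the first-order optimality conditions. The costate bound is automatic for a bounded evolution, so the original assumptions suffice whenever the limit exists. An example shows that these assumptions do not guarantee a limit.**

## I. Introduction

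An OCP may be solved by letting a guessed trajectory evolve in a virtual time. The Variation Evolving Method (VEM) follows this approach. It was developed for terminal inequality constraints and feasible guesses in [2], and for free terminal states and arbitrary guesses in [3]. Zhang, He and Liao [1] treat terminal constraints and arbitrary guesses together. Their Theorem 1 says that the feasibility and optimality conditions are met as the virtual time tends to infinity. Their argument builds a nonsmooth functional with six terms and two tuned weights, studies its minimum, estimates its derivative, and invokes an infinite-dimensional Lyapunov principle. We know of no other proof for this equation.

Related flows in nonlinear programming appear in [4]–[8], and are often analyzed with an exact penalty function, as in [8]. The closest argument to ours is that of Muehlebach and Jordan [7, Sec. 3.3]. They use the fact that a bounded multiplier times a decaying constraint violation is integrable. They then apply a variant of Barbalat's lemma, which involves Lipschitz gradients and a study of the discontinuities of the flow. Our Step 2 is their first idea, carried to OCPs by the classical adjoint calculation [9]. In place of their second part we evaluate the equations at nearby times of small dissipation, a standard device for gradient flows. The resulting proof needs no penalty functional, stability theorem, second derivatives or analysis of switching.

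The statement in [1] requires one qualification. If it is read as asserting that every evolution converges, or that its optimality residual always tends to zero, it is false (Example 2). We prove that the limit, whenever it exists, satisfies the stated conditions under the assumptions of [1] (Corollary 1). With bounded horizon and costate the same holds for every limit point (Theorem 1), which excludes the limit cycles that motivated the analysis in [1].

Section II fixes notation, Section III gives the equations and proofs, and Section IV contains the examples.

## II. Preliminaries

### A. Principle of VEM

The state $x(t,\tau)$, control $u(t,\tau)$ and terminal time $t_f(\tau)$ depend on a variation time $\tau\ge0$. A dot denotes differentiation in $t$, and a prime denotes differentiation in $\tau$. We write $z=(x,u,t_f)$ and $s^+=\max(s,0)$. Bounds, distances and limits of $z$ refer to the norm $\|x\|_\infty+\|u\|_\infty+|t_f|$. A *limit point* is a limit of $z(\tau_j)$ with $\tau_j\to\infty$.

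### B. First-order error dynamics

If $y(\tau)$ is locally absolutely continuous, then differentiating $\mathrm e^{2a\tau}|y|^2$ shows that

$$y^{\mathrm T}y'\le-a|y|^2\ \text{ a.e.}\quad\Longrightarrow\quad |y(\tau)|\le|y(0)|\,\mathrm e^{-a\tau}.\tag{1}$$

## III. MEPDE for OCPs with Terminal Constraints

### A. Problem definition

**Problem 1**: With $t_0$ fixed and $t_f$ free, minimize

$$J=\varphi(x(t_f),t_f)+\int_{t_0}^{t_f}L(x,u,t)\,\mathrm dt\tag{2}$$

subject to

$$\dot x=f(x,u,t),\qquad x(t_0)=x_0,\qquad g_E(x(t_f),t_f)=0,\qquad g_I(x(t_f),t_f)\le0.\tag{3}$$

The functions $\varphi,L,f$ and $g=(g_E,g_I)$ are continuously differentiable.

Put $e_0=x(t_0)-x_0$ and $e_f=\dot x-f$. For any $z$, feasible or not, and any multiplier $\pi=(\pi_E,\pi_I)$, define the costate and the residuals by

$$\dot\lambda=-L_x-f_x^{\mathrm T}\lambda,\qquad \lambda(t_f)=\varphi_x+g_x^{\mathrm T}\pi,\tag{4}$$

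$$p_u=L_u+f_u^{\mathrm T}\lambda,\qquad p_t=\big(L+\varphi_t+\pi^{\mathrm T}g_t+\lambda^{\mathrm T}\dot x\big)\big|_{t_f}.\tag{5}$$

By Gronwall's inequality, $\lambda,p_u,p_t$ are continuous functions of $(z,e_f,\pi)$ in the uniform norm, and are bounded on bounded sets.

Let $g_i,\pi_i$ denote the components of $g_I,\pi_I$. We call $z$ an *extremal* if it satisfies the feasibility conditions (3) and, for some $\pi$, the optimality conditions

$$p_u=0\ \text{ on }(t_0,t_f),\qquad p_t=0,\qquad \pi_i\ge0,\qquad \pi_ig_i=0.\tag{6}$$

### B. Evolution equations

The equations of [1] are

$$u'=-Kp_u,\qquad t_f'=-kp_t,\tag{7}$$

$$\dot x'=f_xx'+f_uu'-K_fe_f,\qquad x'(t_0)=-K_0e_0.\tag{8}$$

The multiplier $\pi(\tau)$ is chosen so that

$$g_E'=-K_Eg_E,\qquad g_i'\le-k_ig_i\ \text{ whenever }g_i\ge0,\tag{9}$$

$$\pi_i\ge0,\qquad \pi_i>0\ \Longrightarrow\ g_i\ge0\ \text{ and }\ g_i'=-k_ig_i.\tag{10}$$

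The constant matrices $K,K_0,K_f,K_E$ are positive-definite, and $k,k_i>0$. For a fixed terminal time, take $k=0$ and omit $p_t=0$ from (6).

To match the notation of [1], let $\Phi$ be the transition matrix of $f_x$. The integrand defining $p_f$ in [1, Eq. (37)] equals $\Phi^{\mathrm T}L_x+\frac{\mathrm d}{\mathrm d\sigma}(\Phi^{\mathrm T}\varphi_x)$. Hence $p_f$ solves (4) with $\pi=0$, and

$$\lambda(t)=p_f(t)+\Phi^{\mathrm T}(t_f,t)\,g_x^{\mathrm T}\pi.\tag{11}$$

Thus (5) and (7) are Eqs. (58)–(61) of [1]. Eq. (33) there is the solution of (8), and Eqs. (25), (41), (49), (52) there give (9) and (10).

Ref. [1] does not specify how $x,u$ are continued when $t_f$ grows. We extend the initial guess to an interval $[t_0,T]$ containing all the horizons, and let the same equations act on that interval. An *evolution* is a locally absolutely continuous curve $z(\tau)$ in $C^1[t_0,T]\times C[t_0,T]\times\mathbb R$, with measurable $\pi(\tau)$, that is differentiable and satisfies (7)–(10) at almost every $\tau$. We call these times *regular*. The multipliers may jump.

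The optimality residual is measured by

$$D=\int_{t_0}^{t_f}p_u^{\mathrm T}Kp_u\,\mathrm dt+kp_t^2\ \ge0.\tag{12}$$

### C. Mathematical validation

**Assumption 1**: The evolution and its multipliers exist for $\tau\in[0,\infty)$, with $t_0<t_f(\tau)\le T$.

**Assumption 2**: During the evolution, $\pi$ is bounded and $\lambda$ is uniformly bounded on $[t_0,t_f]$.

Solvability for $\pi$ is Assumption 1 of [1]. Global existence is presupposed there, and a bounded horizon is needed for the weight in [1, Eq. (70)].

Assumption 2 of [1] bounds $\pi$, $p_f$ and a further quantity $p_{x_0}$, which we do not need. Since $f$ is Lipschitz in [1], Eq. (11) shows that this assumption implies ours whenever $g_x$ stays bounded. That covers all affine terminal constraints and all bounded evolutions. The calculation in [1] also needs a bound on the last term of (11), whose contribution is missing from its Eq. (64).

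**Lemma 1**: For any $z$, any variation $z'$ and any multiplier $\pi$,

$$J'+\pi^{\mathrm T}g'=\int_{t_0}^{t_f}p_u^{\mathrm T}u'\,\mathrm dt+p_t\,t_f'+\lambda(t_0)^{\mathrm T}e_0'+\int_{t_0}^{t_f}\lambda^{\mathrm T}e_f'\,\mathrm dt.\tag{13}$$

**Proof**: The terminal state varies at the rate $x'(t_f)+\dot x(t_f)t_f'$. The chain rule therefore gives

$$J'+\pi^{\mathrm T}g'=p_t\,t_f'+\lambda(t_f)^{\mathrm T}x'(t_f)+\int_{t_0}^{t_f}(L_x^{\mathrm T}x'+L_u^{\mathrm T}u')\,\mathrm dt.$$

From (4) and $e_f'=\dot x'-f_xx'-f_uu'$ we have

$$L_x^{\mathrm T}x'+L_u^{\mathrm T}u'=p_u^{\mathrm T}u'+\lambda^{\mathrm T}e_f'-\frac{\mathrm d}{\mathrm dt}(\lambda^{\mathrm T}x').$$

Integrate this identity and use $x'(t_0)=e_0'$. ■

**Theorem 1**: Under Assumptions 1 and 2, the following hold for any initial guess.

(a) There are $C,a>0$ such that

$$|e_0|+\|e_f\|_\infty+|g_E|+\sum_i g_i^+\le C\mathrm e^{-a\tau}.\tag{14}$$

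(b) Either $J\to-\infty$, or $J$ has a finite limit and $\int_0^\infty D\,\mathrm d\tau<\infty$.

(c) Every limit point satisfies the feasibility conditions (3) and the optimality conditions (6).

**Proof**: *Step 1.* Eq. (8) says that $e_0'=-K_0e_0$ and $e_f'=-K_fe_f$. Together with (9), this lets us apply (1) to each of $e_0$, $e_f(t,\cdot)$, $g_E$ and $g_i^+$. This proves (a), without using Assumption 2.

*Step 2.* By (10), $\pi_ig_i'=-k_i\pi_ig_i^+$. Substituting the evolution equations in (13) gives

$$J'+D=\pi_E^{\mathrm T}K_Eg_E+\sum_ik_i\pi_ig_i^+-\lambda(t_0)^{\mathrm T}K_0e_0-\int_{t_0}^{t_f}\lambda^{\mathrm T}K_fe_f\,\mathrm dt=O(\mathrm e^{-a\tau}),\tag{15}$$

by (14) and Assumption 2. Hence $J(\tau)+\int_0^\tau D$ has a finite limit. Since $D\ge0$, this proves (b).

*Step 3.* Let $z(\tau_j)\to\hat z$. Then $J(\tau_j)$ converges, so $D$ is integrable by (b). Choose positive $h_j\to0$ with $\int_{\tau_j}^\infty D<h_j^2$. There is then a regular time $\sigma_j\in[\tau_j,\tau_j+h_j]$ with $D(\sigma_j)<h_j$.

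Since $\pi$ and $e_f$ are bounded, (7) and (8) bound the speed of $z$ in the unit ball about $\hat z$ by a constant $B$. For large $j$ the curve cannot leave this ball during $[\tau_j,\sigma_j]$, so it moves by at most $Bh_j$. Thus $z(\sigma_j)\to\hat z$. Pass to a subsequence on which $\pi(\sigma_j)\to\hat\pi$.

By (14), $\dot x=f+e_f$ converges uniformly along this sequence, and $\hat z$ satisfies (3). By continuity, $D=0$ at $(\hat z,\hat\pi)$. Finally, (10) gives $\pi_i\ge0$ and $\pi_ig_i=\pi_ig_i^+\to0$. Hence (6) holds at $(\hat z,\hat\pi)$. ■

**Remark 1**: In [1] the optimality conditions are written with the multiplier $\pi$ that the method computes at $\hat z$. This gives the same conditions. For the velocity generated by that $\pi$, Eq. (15) reads $J'=-D$. Eq. (13) with $\hat\pi$ reads $J'=-\hat\pi^{\mathrm T}g'$, which is nonnegative by (6) and (9). So $D=0$ for $\pi$ as well.

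**Corollary 1**: Let Assumption 1 hold and let $\pi$ be bounded. If $z(\tau)$ converges, its limit is an extremal. More generally, if the orbit is relatively compact, its distance to the set of extremals tends to zero. If the extremals are also isolated, it converges to one of them.

**Proof**: Bounded $z$ and $\pi$ give bounded $\lambda$, so Theorem 1(c) applies. A continuous, relatively compact orbit approaches its set of limit points, which is nonempty and connected. ■

The first assertion of Corollary 1 is the conclusion of [1] about the value at $\tau=+\infty$. It needs no additional bound, because a convergent evolution has a bounded horizon.

### D. The residual without compactness

The following supplement is not used above. It shows that the residual itself vanishes along suitable bounded evolutions, even if they have no uniform limit point.

**Proposition 1**: Let Assumption 1 hold and let $x,u,\pi$ be bounded. If $t_f$ is free, suppose also that $u(t_f(\tau),\tau)$ is uniformly continuous in $\tau$. Then $D(\tau)\to0$ as $\tau\to\infty$ through regular times.

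**Proof**: Theorem 1 applies and $J$ is bounded, so $D$ is integrable. Let $P=\{\mu:|\mu|\le\sup|\pi|,\ \mu_I\ge0\}$, and let $D(\tau,\mu)$ be (12) computed with the multiplier $\mu$. As $z'$ and $\dot x$ are bounded, $z$ and $x(t_f)$ are Lipschitz in $\tau$. Also, $e_f(t_f)$ is continuous and tends to zero. With the hypothesis on $u(t_f)$, it follows that $D(\tau,\mu)$ is bounded and uniformly continuous on $[0,\infty)\times P$.

Take regular times $\tau_j\to\infty$. It suffices to show that $D(\tau_j)\to0$ along a subsequence. As in Step 3, but looking backward, choose regular $\sigma_j<\tau_j$ with $\tau_j-\sigma_j\to0$ and $D(\sigma_j)\to0$. Put $W_j=[\sigma_j,\tau_j]$. By the Arzelà–Ascoli theorem we may assume that $D(s,\mu)\to Q(\mu)$ uniformly for $s\in W_j$, $\mu\in P$. The compact set $\Lambda=\{Q=0\}$ contains the cluster points of $\pi(\sigma_j)$, so it is nonempty. Define the locally absolutely continuous function

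$$F(\tau)=\min_{\mu\in\Lambda}\sum_i\mu_i\,(-g_i(\tau))^+\ \ge0.$$

We use two facts.

(i) *If $s_j\in W_j$ are regular and $D(s_j)\to0$, then $F(s_j)=0$ for large $j$.* Indeed, every subsequence has a further subsequence with $\pi(s_j)\to\mu\in\Lambda$. If $\mu_i>0$, then eventually $\pi_i(s_j)>0$, and so $g_i(s_j)\ge0$.

(ii) *Uniformly for $\mu\in\Lambda$ and regular times in $W_j$,*

$$D=\sum_i\mu_ig_i'+o(1).\tag{16}$$

Indeed, the right side of (13) with multiplier $\mu$ is $o(1)$, by $Q(\mu)=0$, the bound on $z'$, and (14). Moreover $J'=-D+o(1)$ and $g_E'=o(1)$.

By (9), $((-g_i)^+)'\le-g_i'$ almost everywhere. Also, $F'$ equals almost everywhere the derivative of a sum attaining the minimum. Hence (16) gives $F'\le-D+o(1)$ almost everywhere on $W_j$.

By (i), $F(\sigma_j)=0$ for large $j$. Suppose that $F(\tau_j)>0$ for infinitely many $j$. Then $F$ and $F'$ are both positive on a subset of $W_j$ of positive measure. The last inequality provides regular times $s_j$ in these subsets with $D(s_j)\to0$, contradicting (i).

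Thus $F(\tau_j)=0$ for large $j$. For a minimizing $\mu$, the inequality $\mu_i>0$ forces $g_i(\tau_j)\ge0$, and hence $g_i'(\tau_j)\le0$. Now (16) gives $D(\tau_j)\to0$. ■

## IV. Illustrative Examples

We first verify the assumptions for the linear example of [1].

**Example 1**: Minimize $\frac12\int_0^2u^2\,\mathrm dt$ subject to $\dot x_1=x_2$, $\dot x_2=u$, $x(0)=(1,1)$ and $x(2)=0$.

Here $p_u=u+c^{\mathrm T}\pi$ with $c(t)=(2-t,1)^{\mathrm T}$. The matrix $G=\int_0^2cc^{\mathrm T}\mathrm dt$ is invertible, so the evolution equations are affine in $z$ and have a global solution.

By variation of constants, $w=\int_0^2cu\,\mathrm dt$ is a continuous affine function of $e_0,e_f,g_E$. Step 1 therefore bounds $w$ and $w'$. Since $w'=-K(w+G\pi)$, the multiplier is bounded. By (7), $u(t,\tau)$ equals $\mathrm e^{-K\tau}u(t,0)$ plus an affine function of $t$ with bounded coefficients. Together with (14), this makes the orbit relatively compact. Corollary 1 gives uniform convergence, from every initial guess, to the unique extremal, whose control is $\hat u=3t-3.5$.

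The next example shows why the existence of a limit cannot be part of the general conclusion.

**Example 2**: Take $t_0=0$, $\dot x=u\in\mathbb R^2$, $x_0=(1,0)$, $L=0$, and

$$g_E=\big(x_1(t_f),\ t_f-1\big),\qquad \varphi(x,t)=(t-2)x_2+x_2^2\big[(1-x_1\mathrm e^{x_2})^+\big]^3.$$

The system is controllable and $\varphi$ is $C^2$. For feasible trajectories, $J=x_2(1)^2-x_2(1)$. The minimum $-1/4$ is attained by $u=(-1,1/2)$.

Use unit gains and the initial guess $x=(1,0)$, $u=0$, $t_f=1$. The evolution is

$$u=(\mathrm e^{-\tau}-1,\ \tau),\qquad x=(1,0)+tu,\qquad t_f=1,\qquad \pi=(\mathrm e^{-\tau},\ \mathrm e^{-\tau}-\mathrm e^{-2\tau}).$$

To check this, note that for $0\le t\le1$ the state runs along a chord of the convex set $\{x_1\ge\mathrm e^{-x_2}\}$. On this set the second term of $\varphi$ vanishes together with its first two derivatives. Hence

$$\lambda=p_u=(\mathrm e^{-\tau},-1),\qquad p_t=\tau+\pi_2+\lambda^{\mathrm T}u=0,\qquad g_E=(\mathrm e^{-\tau},0),$$

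and (7)–(9) follow.

Assumptions 1 and 2 hold. So do those of [1]: its multiplier matrix $M$ has determinant $1$, while $p_f=(0,-1)$ and $p_{x_0}=(0,1)$. Nevertheless $J=-\tau$ and $D=1+\mathrm e^{-2\tau}$. The evolution has no limit point, its residual does not tend to zero, and the first alternative of Theorem 1(b) occurs.

## V. Conclusion

With bounded horizon, multipliers and costate, the MEPDE satisfies $J'=-D+O(\mathrm e^{-a\tau})$. This identity and the decay of the errors show that all limit points are extremals. The existence of a limit needs separate information, such as compactness of the orbit and isolated extremals, and does not follow from the assumptions of [1].
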